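# How Many Students Must Be Left One Course Short? Additive Bounds for Course Allocation with Uniform Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Course allocation under time conflicts is NP-hard even when every student values every course equally. The known algorithms for this case may lose a constant fraction of the optimum, or about one course per student. We ask how many students really have to bear this loss.

Suppose that there are $n$ students with uniform utilities and $m$ unit-credit seats, each occupying one time interval. Let $k$ be the largest number of courses that all students can receive simultaneously. We give a polynomial-time algorithm under which every student receives at least $k-1$ courses and all but $O(k^2\min\{k,\log m\})$ students receive at least $k$. For a fixed course load, the number of exceptions is therefore bounded, however large the university. The exponent $2$ is optimal: for every $\varepsilon>0$, guaranteeing at most $k^{2-\varepsilon}$ exceptions is NP-hard.

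With uniform utilities and a common credit cap, we also approximate the maximum total utility, with or without envy-freeness up to any good, within an additive $O(\mathrm{OPT}^{2/3}\log^{1/3}m)$. The exponent $2/3$ is optimal unless P = NP. Finally, we show that the additive approximability of mutual exclusion scheduling on interval graphs has exponent exactly $1$ in the class size, again unless P = NP.

## 1 Introduction

Biswas, Ke, Khuller and Liu [2] model course enrollment as the allocation of time intervals to students. A student cannot attend two overlapping courses and cannot exceed her credit cap. In the most basic version, students have no preferences and only need enough courses. Even this version is NP-hard [3], so an efficient registrar must sometimes give someone less than she could have received.

An approximation ratio says little about who pays for this. Suppose that each of 20,000 students could be given four courses. One allocation gives three courses to everybody. Another gives three courses to one student and four to all the others. Both have max-min ratio $3/4$, but a university would regard them very differently. This suggests the following question.

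> *If every student could be given $k$ courses, how many students does a polynomial-time algorithm have to leave one course short?*

We show that the answer is about $k^2$. It is governed by the length of a single timetable rather than by the size of the student body.

### 1.1 Related Work

For uniform utilities and a common cap, Biswas et al. [2] give a $1/2$-approximation for total utility and a $1/4$-approximation for the max-min objective. Without caps, total utility can be maximized exactly by the algorithm of Carlisle and Lloyd [6]. Max-min allocation and envy-freeness under other conflict graphs are studied in [7, 10].

The closest work is that of Borst, Shahkarami and Vaish [5]. They show that any $n$ disjoint schedules can be made envy-free up to one good by discarding $n-1$ unweighted intervals, and that the price of this fairness tends to $3/2$. Their procedure gives every student at least $k-1$ courses, but its guarantee allows $n-1$ students to be short. Their lower bound compares against the optimum *without* fairness. We compare against the best *fair* allocation and obtain a loss that does not grow with $n$. We use their procedure when $n$ is small relative to $k$.

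Partitioning a graph into the fewest independent sets of size at most $k$ is called mutual exclusion scheduling. On interval graphs it is NP-hard for every fixed $k\ge4$ [3]. Gardi [11] gives tractable special cases, and Gomes, Lima and dos Santos [13] give parameterized hardness results. We know of no earlier additive guarantee on interval graphs that depends only on $k$, and of no earlier additive lower bound that grows with $k$.

Our rounding uses classical tools: binary-digit rounding [14] (see [8] for multicolor discrepancy), the two-permutation argument in [16], and a halving argument in the style of Bohus [4]. The idea of deriving additive guarantees from the discrepancy of permutations comes from Eisenbrand, Pálvölgyi and Rothvoß [9], who applied it to bin packing.

### 1.2 Summary of Contributions

All courses carry one credit, and all our algorithms are deterministic.

- For *uniform utilities* (Section 3), we prove the bounds in Table 1. The algorithms solve a linear program that assigns each course a position in a timetable, without naming a student. The lower bounds come from one construction, which fits nearly $k^2$ non-interacting hard instances into timetables of length $k$.
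- For *arbitrary utilities in $[0,1]$* with $\tau$ distinct utility functions and caps at most $k$ (Section 4), we approximate total utility within an additive $O(\tau k^2\log(\tau m))$.

| Objective | Additive loss in polynomial time | NP-hard loss |
|---|---|---|
| Students one course below the max-min value $k$ | $O(k^2\min\{k,\log m\})$ | $k^{2-\varepsilon}$ |
| Total utility, arbitrary caps at most $k$ | $O(k^2\min\{k,\log m\})$ | $k^{2-\varepsilon}$ |
| Total utility, common cap, with or without EFX | $O(\mathrm{OPT}^{2/3}\log^{1/3}m)$ | $\mathrm{OPT}^{2/3-\varepsilon}$ |
| Students of cap $k$ needed to fill every seat | $O(k\min\{k,\log m\})$ | $k^{1-\varepsilon}$ |

*Table 1. Results for uniform utilities.*

## 2 Preliminaries

### 2.1 The Course Allocation Model

There are $n$ students and a set $\mathcal M$ of $m\ge2$ courses. As in [2], each course carries one credit and has one seat; a course with several seats is replaced by copies. Course $j$ runs from $start_j$ to $end_j>start_j$. It *precedes* $j'$ if $end_j\le start_{j'}$. A *schedule* is a set of courses in which, of any two, one precedes the other.

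Student $i$ has an integer cap $C_i$. We may assume that $C_i\le m$, with $C_i=m$ meaning no cap. An *allocation* consists of disjoint schedules $A_1,\dots,A_n$ with $|A_i|\le C_i$. We call $|A_i|$ the *load* of student $i$. Utilities are additive, and they are *uniform* if $u_i(j)=1$ for all $i$ and $j$.

### 2.2 Objectives and Fairness Measures

We write $\mathrm{OPT}_{\rm SW}$ for the largest total utility of an allocation. The *max-min value* is the largest value of $\min_i u_i(A_i)$ over all allocations.

With uniform utilities and a common cap, envy-freeness up to any good (EFX) and up to one good (EF1) coincide. Both say that **any two loads differ by at most one**. We write $\mathrm{OPT}_{\rm EFX}$ for the largest total utility of such an allocation.

We write $\chi_k$ for the smallest number of schedules of size at most $k$ that partition $\mathcal M$. This is the optimum of mutual exclusion scheduling.

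Our upper bounds use the nondecreasing integer function
$$\lambda(\ell)=1+\min\{\ell,\;14\lceil\log_2(2m\ell)\rceil\}.$$
For $1\le k\le m+1$, we have $\lambda(k)=O(\min\{k,\log m\})$.

## 3 Uniform Utilities

### 3.1 Hardness of Additive Approximation

**Theorem 1.** *Fix $\varepsilon>0$. Consider instances with common cap $k$, with $n\le k^2$ students and with exactly $nk$ courses. It is NP-hard to distinguish between the following cases.*

- *Some allocation gives every student $k$ courses.*
- *Every allocation leaves more than $k^{2-\varepsilon}$ courses unassigned.*

The proof, a reduction from 3-Partition, is in Appendix A.1.

**Corollary 2.** *Fix $0<\varepsilon<2/3$. Unless P = NP, no polynomial-time algorithm guarantees any of the following, even with uniform utilities and a common cap $k$:*

1. *an additive loss of at most $k^{2-\varepsilon}$, or of at most $\mathrm{OPT}^{2/3-\varepsilon}$, for $\mathrm{OPT}_{\rm SW}$ or for $\mathrm{OPT}_{\rm EFX}$;*
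2. *when the max-min value is $k$, load $k$ for all but $k^{2-\varepsilon}$ students and load $k-1$ for the rest;*
3. *a partition into at most $\chi_k+k^{1-\varepsilon}$ schedules of size at most $k$.*

*Proof.* In the first case of Theorem 1, we have $\mathrm{OPT}_{\rm SW}=\mathrm{OPT}_{\rm EFX}=nk\le k^3$, the max-min value is $k$, and $\chi_k=n$. Each guarantee would then produce an allocation with at most $k^{2-\varepsilon}$ unassigned courses; for (3), keep any $n$ of the schedules. In the second case no such allocation exists. ∎

These instances have $m\le k^3$, so the lower bounds persist if the allowed loss is multiplied by any fixed power of $\log m$.

### 3.2 Maximizing Social Welfare

For $j\in\mathcal M$ and $r\in[k]$, let $x_{jr}\ge0$ indicate that $j$ is the $r$-th course in somebody's schedule. Write $X_r=\sum_jx_{jr}$. We impose
$$\sum_{r}x_{jr}\le1\qquad\text{for every course }j,\tag{1}$$
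$$\sum_{j:\,start_j\le t}x_{j,r+1}\;\le\sum_{j:\,end_j\le t}x_{jr}\qquad\text{for every }r<k\text{ and every start time }t.\tag{2}$$
Any family of disjoint schedules of size at most $k$ satisfies these constraints. Indeed, each $(r+1)$-st course that starts by time $t$ has its own predecessor, which ends by time $t$.

Call a set of the form $\{j:start_j\le t\}$ or $\{j:end_j\le t\}$ a *prefix*. Note that $\mathcal M$ itself is a prefix. Constraint (2) involves only prefixes, and the next lemma nearly preserves all of them. Its proof is in Appendix A.2.

**Lemma 3.** *Let $\Lambda$ be a nonempty set of labels and put $\lambda=\lambda(|\Lambda|)$. Let $x,w\in[0,1]^{\mathcal M\times\Lambda}$ be rational, with $\sum_\ell x_{j\ell}\le1$ for every $j$. In polynomial time one can find disjoint sets $P_\ell\subseteq\mathcal M$, for $\ell\in\Lambda$, such that:*

- *(a) $\bigl||P_\ell\cap Q|-\sum_{j\in Q}x_{j\ell}\bigr|\le\lambda$ for every label $\ell$ and every prefix $Q$;*
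- *(b) every course $j$ with $\sum_\ell x_{j\ell}=1$ lies in some $P_\ell$;*
- *(c) $\sum_\ell\sum_{j\in P_\ell}w_{j\ell}\ge\sum_{j,\ell}w_{j\ell}x_{j\ell}-1$.*

> **Algorithm 1: Round and Link**
>
> **Input:** a solution $x$ of (1) and (2).
>
> 1. Apply Lemma 3 with $\Lambda=[k]$ and $w=0$ to obtain $P_1,\dots,P_k$.
> 2. For each $r<k$, scan $P_{r+1}$ by start time. Link each scanned course to a course of $P_r$ that precedes it and has no successor yet, if one exists.
> 3. Return the maximal paths formed by the links, including paths with one course.

Each path is a schedule with at most one course in each $P_r$. Call a path *rooted* if it begins in $P_1$. Let $a_r$ be the number of rooted paths with at least $r$ courses.

**Lemma 4.** *Suppose that $x$ satisfies (2), and that disjoint sets $P_1,\dots,P_k$ satisfy Lemma 3(a) with error $\lambda$. After Step 2, at most $2\lambda$ paths begin in each of $P_2,\dots,P_k$. Moreover, for every $r\in[k]$,*
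$$a_r\;\ge\;|P_r|-2(r-1)\lambda\;\ge\;X_r-(2r-1)\lambda.$$

*Proof.* Suppose that some course of $P_{r+1}$ finds no predecessor. Let $j$ be the last such course in the scan, and put $t=start_j$. Let $S$ be the number of courses of $P_{r+1}$ that start by time $t$, and let $E$ be the number of courses of $P_r$ that end by time $t$.

At most $S$ courses are scanned up to and including $j$. At least $E$ of them are linked, since otherwise $j$ would have found a predecessor. Hence at most $S-E$ courses fail. By (2) and Lemma 3(a), $S-E\le2\lambda$.

A course of $P_r$ that is not on a rooted path lies on a path beginning in one of $P_2,\dots,P_r$. There are at most $2(r-1)\lambda$ such paths, which gives the first inequality. The second is Lemma 3(a) with $Q=\mathcal M$. ∎

**Theorem 5.** *With uniform utilities and arbitrary caps $C_i\le k$, an allocation of total utility at least $\mathrm{OPT}_{\rm SW}-k^2\lambda(k)$ can be found in polynomial time.*

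*Proof.* Let $n_r$ be the number of students with cap at least $r$. Maximize $\sum_rX_r$ subject to (1), (2) and $X_r\le n_r$ for all $r$. The optimum is at least $\mathrm{OPT}_{\rm SW}$. Run Algorithm 1 on an optimal solution.

Sort the rooted paths by decreasing length and the students by decreasing cap. Pair them in this order until one list runs out, and give student $i$ the first $C_i$ courses of her path, or all of it if it is shorter. The number of students who receive an $r$-th course is
$$\min\{a_r,n_r\}\ge X_r-(2r-1)\lambda(k).$$
Summing over $r$ and using $\sum_{r\le k}(2r-1)=k^2$ completes the proof. ∎

**Theorem 6.** *The courses can be partitioned in polynomial time into at most $\chi_k+(2k-1)\lambda(k)$ schedules of size at most $k$.*

*Proof.* Minimize $X_1$ subject to (2) and equality in (1). The optimum is at most $\chi_k$. Run Algorithm 1. By Lemma 3(b), its paths cover every course. By Lemma 4, their number is at most
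$$|P_1|+2(k-1)\lambda(k)\le X_1+(2k-1)\lambda(k).\qquad∎$$

### 3.3 Guaranteeing Envy-Freeness Up to Any Good

Algorithm 1 may leave a few students with almost nothing. We repair this by collecting one course from each of several better-off students. The following lemma is the interval case of a known fact about rainbow independent sets [1].

**Lemma 7.** *Given $q$ disjoint schedules with at least $q$ courses each, one can efficiently choose one course from each so that the chosen courses form a schedule.*

*Proof.* In step $r=1,\dots,q$, consider the schedules not yet used. Select the one whose $r$-th course ends first, and choose that course.

The schedule selected in step $r+1$ was available in step $r$. Its $r$-th course therefore ends no earlier than the course chosen in step $r$. Hence the course chosen in step $r$ precedes its $(r+1)$-st course. ∎

For small $n$ we use the swapping and rebalancing procedures of Borst, Shahkarami and Vaish. We include a proof of the form we need.

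**Lemma 8** (after [5, Lemmas 1 and 2]).

- *(a) Let $A,B$ be disjoint schedules and let $g$ be an integer with $|A|\le g<|B|$. After deleting one course, $A\cup B$ can be efficiently split into two schedules, one of size exactly $g$.*
- *(b) With uniform utilities and a common cap $C$, an EFX allocation of total utility at least $\mathrm{OPT}_{\rm SW}-(n-1)$ can be found in polynomial time.*

*Proof.* (a) Sort $A\cup B$ by end time, and let $Z_i$ consist of the first $i$ courses. Put
$$Y_i=(B\cap Z_i)\cup(A\setminus Z_i),\qquad Y_i'=(A\cap Z_i)\cup(B\setminus Z_i).$$
The size of $Y_i$ moves from $|A|$ to $|B|$ in steps of $\pm1$. Take the first $i$ with $|Y_i|=g+1$. The $i$-th course $z$ then belongs to $B$.

The courses of $Z_i$ end by time $end_z$, and those of $B\setminus Z_i$ start no earlier than $end_z$. So $Y_i'$ is a schedule. The first course of $A\setminus Z_i$ ends no earlier than $end_z$, so the others start no earlier than $end_z$. Delete that first course from $Y_i$, or delete any course if $A\setminus Z_i$ is empty. What remains is a schedule of size $g$.

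(b) Ignoring the cap, use [6] to find $n$ disjoint schedules with the largest total size $N^*\ge\mathrm{OPT}_{\rm SW}$. If $N^*<n$, the empty allocation suffices. Otherwise choose $n$ integer targets that differ by at most one and sum to $N^*-(n-1)$.

We maintain $\nu$ schedules and $\nu$ targets, where the total size exceeds the sum of the targets by $\nu-1$. If $\nu=1$, the last schedule meets its target. If $\nu>1$, let $g$ be the smallest target. Some schedule has more than $g$ courses. If all do, we finish by truncating them to the targets. Otherwise we apply (a) and set aside the resulting schedule of size $g$ together with its target. This preserves the invariant.

Finally, truncate all schedules to size at most $C$. If this changes anything, every load becomes $C$, which is optimal. ∎

> **Algorithm 2: EFX Allocation with Common Cap $C$**
>
> 1. Record the allocation of Lemma 8(b).
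> 2. For each $N=1,\dots,\min\{m,nC\}$, put $k=\lceil N/n\rceil$, $p=N-n(k-1)$ and $h=(2k-1)\lambda(k)$.
>    - If $k=1$, record an allocation that gives one course to each of $N$ students.
>    - If $k\ge2$ and $p\ge hk$, look for a solution of (1) and (2) with $X_1=\dots=X_{k-1}=n$ and $X_k=p$. If one exists:
>      - (i) Run Algorithm 1. Give rooted paths of length $k$ to $p-h$ students, called *donors*. Give further rooted paths, truncated to length exactly $k-1$, to $n-p$ other students.
>      - (ii) For each of the remaining $h$ students, apply Lemma 7 to $k-1$ unused donors and transfer the chosen courses to her. Record the result.
> 3. Return the recorded allocation of largest total utility.

**Theorem 9.** *Assume uniform utilities and a common cap $C\ge1$, and let $k=\lceil\mathrm{OPT}_{\rm EFX}/n\rceil$. Algorithm 2 runs in polynomial time and returns an EFX allocation of total utility at least*
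$$\mathrm{OPT}_{\rm EFX}-\min\{n-1,\;4k^2\lambda(k)\}.$$
*It is exact when $k=1$.*

*Proof.* First consider any iteration that reaches (i), with its own values of $N,k,p,h$. Lemma 4 gives $a_k\ge p-h$ and $a_{k-1}\ge n-h$, so the required paths exist. Since $p-h\ge h(k-1)$, there are enough donors for (ii). Afterwards every load is $k-1$ or $k$, and $k\le C$. The recorded allocation is therefore EFX, and its total utility is
$$(p-h)k+(n-p)(k-1)=N-hk.$$

Step 1 loses at most $n-1$. For the other bound, take $N=\mathrm{OPT}_{\rm EFX}$ with its values of $k,p,h$. If $k=1$, this iteration is exact. Otherwise an optimal EFX allocation has $p$ loads equal to $k$ and $n-p$ loads equal to $k-1$. There are three cases.

- If $n\le hk$, Step 1 loses less than $hk$.
- If $p\ge hk$, the optimal allocation shows that the program for $N$ is feasible. That iteration loses $hk$.
- If $p<hk<n$, consider $N'=n(k-1)=N-p$. Its parameters are $k'=k-1$, $p'=n$ and $h'\le h$, so $p'\ge h'k'$. Its program is feasible, by truncating the optimal allocation. This iteration, which is exact if $k'=1$, yields at least $N'-hk>N-2hk$.

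In every case the loss is at most $2hk\le4k^2\lambda(k)$. ∎

**Corollary 10.** *With uniform utilities and a common cap, each of $\mathrm{OPT}_{\rm SW}$ and $\mathrm{OPT}_{\rm EFX}$ can be approximated in polynomial time with additive loss*
$$O\bigl(\min\{\mathrm{OPT}^{2/3}\log^{1/3}m,\;\mathrm{OPT}^{3/4}\}\bigr).$$
*In particular, both problems have polynomial-time approximation schemes.*

*Proof.* We first show that each loss is $O(\min\{\mathrm{OPT}/k,\;k^2\lambda(k)\})$ for a suitable $k\le m$. For EFX this follows from Theorem 9, because $nk\le2\,\mathrm{OPT}_{\rm EFX}$ when $k\ge2$.

For social welfare, let $k\ge1$ be the cap. Theorem 5 gives the second term. For the first, start from the uncapped optimum [6]. While one schedule has more than $k$ courses and another has fewer than $k$, apply Lemma 8(a) with $g=k$. Each step loses one course and increases the number of schedules of size exactly $k$. Hence there are at most $\mathrm{OPT}_{\rm SW}/k$ steps. At the end, either all schedules respect the cap, or all have at least $k$ courses and truncation is optimal.

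Now use $\min\{\alpha,\beta\}\le\alpha^{2/3}\beta^{1/3}$ with $\lambda(k)=O(\log m)$, and $\min\{\alpha,\beta\}\le\alpha^{3/4}\beta^{1/4}$ with $\lambda(k)=O(k)$. The second bound is at most $\varepsilon\,\mathrm{OPT}$ unless $\mathrm{OPT}=O(\varepsilon^{-4})$. That case is covered by enumerating all allocations of $O(\varepsilon^{-4})$ courses. ∎

### 3.4 Maximizing the Max-Min Objective

We can now answer the question from the introduction. Corollary 2(2) is the corresponding lower bound.

**Theorem 11.** *Assume uniform utilities and arbitrary caps, and let $k\ge1$ be the max-min value. In polynomial time one can give every student at least $k-1$ courses, and all but $O(k^2\min\{k,\log m\})$ students at least $k$ courses.*

*Proof.* Lower every cap to $\min_iC_i$, which does not change the max-min value. Then $nk\le\mathrm{OPT}_{\rm EFX}<n(k+1)$. By Theorem 9, Algorithm 2 returns an EFX allocation of total utility at least $nk-\delta$, where
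$$\delta=\min\{n-1,\;4(k+1)^2\lambda(k+1)\}.$$
If some load is below $k$, then no load exceeds $k$, so at most $\delta$ loads are below $k$. Since $\delta<n$, some load equals $k$. Hence every load is at least $k-1$. ∎

## 4 Arbitrary Utilities with Few Student Types

Students in the same degree program may share a utility function. Call each distinct utility function a *type*. Students of the same type may have different caps.

**Theorem 12.** *Suppose that utilities are rational numbers in $[0,1]$, there are $\tau$ types, and all caps are at most $k$. An allocation of total utility at least*
$$\mathrm{OPT}_{\rm SW}-\tau k^2\lambda(\tau k)-1$$
*can be found in polynomial time. For every fixed $\tau$ and $\varepsilon>0$, guaranteeing a loss of at most $\tau k^{2-\varepsilon}$ is NP-hard, even with binary utilities.*

*Proof.* Use labels $(\theta,r)$, where $\theta$ is a type and $r\in[k]$. Impose (1) over all labels together, and impose (2) for each type separately. Require $X_{\theta r}\le n_{\theta r}$, where $n_{\theta r}$ counts the students of type $\theta$ with cap at least $r$. Maximize $\sum_{j,\theta,r}u_\theta(j)x_{j\theta r}$. The optimum is at least $\mathrm{OPT}_{\rm SW}$.

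Apply Lemma 3 with $w_{j\theta r}=u_\theta(j)$ and $\lambda=\lambda(\tau k)$. The labeled courses have total weight at least $\mathrm{OPT}_{\rm SW}-1$. For each type, link and assign its courses as in Theorem 5. By Lemma 4 and the bound $|P_{\theta r}|\le n_{\theta r}+\lambda$, the number of assigned courses of $P_{\theta r}$ is
$$\min\{a_{\theta r},n_{\theta r}\}\ge|P_{\theta r}|-(2r-1)\lambda.$$
So at most $\tau k^2\lambda$ labeled courses are discarded, each of weight at most one.

For hardness, take $\tau$ copies of the instance in Theorem 1. Let each student value the courses of her own copy at $1$ and all others at $0$. The gaps of the copies add up. ∎

## 5 Conclusions and Future Work

Under uniform utilities, the computational cost of fairness can be confined to about $k^2$ students, each of whom loses one course. Unless P = NP, the exponent cannot be lowered.

Our near-quadratic bound carries a factor $\log m$, and our bound in terms of $k$ alone is cubic. We do not know whether $k^{2+o(1)}$ is achievable with no dependence on $m$. It would suffice to improve the error in Lemma 3 to $|\Lambda|^{o(1)}$. Any such proof must use the fact that courses are sorted in only two ways, since three permutations can have logarithmic discrepancy [15]. Courses with unequal credits, or with several meetings per week, are also left open.

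## A Proofs

### A.1 Proof of Theorem 1

Placing many copies of a hard instance side by side does not suffice, because a student can make up a deficit in one copy with a surplus in another. We arrange $K^2$ copies in a grid and shift them slightly in time. A student who uses two copies must then either leave a large gap in her timetable or lose more courses than she gains.

**The base instance.** An instance of 3-Partition consists of positive integers $\alpha_1,\dots,\alpha_{3q}$ with sum $qB$ and $B/4<\alpha_i<B/2$. It asks whether they can be split into $q$ parts of sum $B$. This is NP-complete even when the numbers are written in unary [12]. We first encode it with the bin-packing gadget of [13].

Put $T=qB+3q$ and $b=B+3q$, so that $2\le b\le T$ and $q\le T$. Divide $[0,T]$ into consecutive stretches of lengths $\alpha_i+1$. In stretch $i$, place $q-1$ courses that span the stretch and $\alpha_i+1$ consecutive unit-length courses. These *base courses* number $qb$ and have total length $qT$.

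Consider a partition of the base courses into $q$ schedules. In each stretch, the $q-1$ long courses go to different schedules, and all the unit courses go to the remaining one. Conversely, every such choice gives a partition into schedules. A schedule that takes the unit courses of the stretches in a set $I$ has size $3q+\sum_{i\in I}\alpha_i$. Since there are exactly $qb$ base courses, we obtain:

> $(\ast)$ There are $q$ disjoint schedules of base courses, each of size at least $b$, if and only if the 3-Partition instance is solvable.

**The construction.** Set
$$K=(32T^3)^{\lceil1/\varepsilon\rceil},\qquad\Delta=2T,\qquad R=K\Delta,\qquad L=R+1,\qquad H=LKT.$$
We use a *nominal* time axis $[0,KT]$, divided into *windows* $[(w-1)T,wT]$ for $w\in[K]$. For every $(c,w)\in[K]^2$ we create a *group* of courses, with *class* $c$ and *phase*
$$\varphi(c,w)=c\Delta+1-\frac{w}{K+1}.$$
Thus $c\Delta<\varphi(c,w)<c\Delta+1\le L$. Phases increase with the class, but within one class they decrease with $w$.

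Group $(c,w)$ contains the following courses.

- **Core courses.** In window $w$, it has a translated copy of the base courses. In every other window, it has $q$ *fillers*, each spanning that window. A core course with nominal interval $[s,e]$ actually runs from $Ls+\varphi(c,w)$ to $Le+\varphi(c,w)$.
- **Early courses.** For each $r=1,\dots,c\Delta$, it has $q$ courses with actual interval $[r-1,r]$.
- **Late courses.** For each $r=c\Delta+1,\dots,R$, it has $q$ courses with actual interval $[H+r,H+r+1]$.

There are $n=qK^2$ students, each with cap
$$k=R+(K-1)+b.$$
Each group has $qk$ courses, so $m=nk$. Also $2TK\le k\le4TK$, and hence $n\le k^2$. For fixed $\varepsilon$ the construction has polynomial size. Multiplying all times by $K+1$ makes them integers.

**Solvable instances.** By $(\ast)$, each group can serve $q$ students. Each of them takes $c\Delta$ early courses, $K-1$ fillers, $b$ base courses and $R-c\Delta$ late courses. These $k$ courses do not conflict.

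**Unsolvable instances.** Fix an allocation, and let $D$ be the number of unassigned courses. Call a student *regular* if her load is $k$ and the nominal intervals of her core courses tile $[0,KT]$.

**Claim 1.** *At most $(T+1)D$ students are not regular.*

*Proof.* The loads are at most $k$ and sum to $nk-D$, so at most $D$ of them are below $k$.

Nominal endpoints are integers, and any two phases differ by less than $L$. So if one core course precedes another in actual time, it also does so in nominal time. Each student's core courses therefore have total nominal length at most $KT$, and at most $KT-1$ if they do not tile.

All core courses together have nominal length $nKT$. The unassigned ones account for at most $DT$ of this. Hence at most $DT$ students fail to tile. ∎

**Claim 2.** *Every regular student holds at least $b$ base courses from a single group.*

*Proof.* Consecutive core courses of a regular student share a nominal endpoint. Since they do not conflict, the phase of the later one is at least the phase of the earlier one. So phases, and hence classes, are nondecreasing along her core courses. Let $c^-$ and $c^+$ be the classes of the first and the last, and put $d=c^+-c^-\ge0$.

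Her first core course starts before time $c^-\Delta+1$ and ends after time $L$. She therefore holds at most $c^-\Delta$ early courses. Her last core course starts before time $H$ and ends after time $H+c^+\Delta$. She therefore holds at most $R-c^+\Delta$ late courses. In total, she has at most $R-d\Delta$ courses outside the core.

She covers each window either with one filler or with at most $T$ base courses. Call the window *active* in the second case. Suppose that $w<w'$ are both active, and take one of her courses in each. They come from groups $(c,w)$ and $(c',w')$ with $\varphi(c,w)\le\varphi(c',w')$. Within one class the phase strictly decreases with the window, so $c<c'$. Hence at most $d+1$ windows are active, and her load is at most
$$R-d\Delta+K+(d+1)(T-1).$$

If $d\ge1$, then $(d+1)(T-1)<2dT=d\Delta$. Her load would be less than $R+K\le k$, a contradiction.

So $d=0$. All her core courses have the same class $c$, and at most one window is active. She has at least $k-R=K-1+b>K$ core courses. Hence exactly one window $w$ is active, and it contains at least $b$ of her courses. These are base courses of group $(c,w)$. ∎

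By Claim 2 and $(\ast)$, each of the $K^2$ groups accounts for at most $q-1$ regular students. So at least $K^2$ students are not regular. Claim 1 now gives
$$D\;\ge\;\frac{K^2}{T+1}\;\ge\;\frac{k^2}{32T^3}\;>\;k^{2-\varepsilon},$$
where we used $k\le4TK$ and $k^\varepsilon>K^\varepsilon\ge32T^3$. This proves Theorem 1. ∎

### A.2 Proof of Lemma 3

Add a label $\bot$ of weight zero, and set $x_{j\bot}=1-\sum_{\ell\in\Lambda}x_{j\ell}$. Every row of $x$ now sums to one. We do not need to control the error for $\bot$.

An *edge* consists of a course and two distinct labels from $\Lambda\cup\{\bot\}$. Let $E$ be a set of edges in which no two edges with the same course share a label. In particular, $|E|\le m|\Lambda|$. An *orientation* declares one label of each edge its winner and the other its loser. For $\ell\in\Lambda$ and a prefix $Q$, the *imbalance* is the number of wins of $\ell$ minus its number of losses, counted over the edges whose course lies in $Q$.

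**Claim 3.** *An orientation in which every imbalance has absolute value at most $\lambda-1$ can be found in polynomial time.*

*Proof.* We give two methods, one for each term in the definition of $\lambda$.

*First method.* Treat each pair of labels separately. List its edges by the start times of their courses, and match the first with the second, the third with the fourth, and so on. Form a second matching in the same way using end times. The union of two matchings is bipartite, so we can orient the edges so that matched edges have different winners.

The edges in any prefix consist of matched pairs and at most one further edge. Each pair of labels therefore contributes at most $1$ to an imbalance. A label belongs to $|\Lambda|$ pairs, so every imbalance has absolute value at most $|\Lambda|$.

*Second method.* Give each edge $e$ a variable $z_e\in[-1,1]$, initially $0$. The edge contributes $z_e$ to one of its labels and $-z_e$ to the other. Values $z_e=\pm1$ then describe an orientation. We proceed in phases. Let $F$ be the set of edges with $|z_e|<1$ at the start of a phase.

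For each $\ell\in\Lambda$, list the edges of $F$ that contain $\ell$, once by start time and once by end time. Cut each list into consecutive blocks of eight, leaving at most seven edges at its end. Every edge appears in at most four lists, so there are at most $|F|/2$ blocks.

Consider the polytope of vectors in $[-1,1]^F$ that preserve the total contribution of every block to its label. It contains the current vector. Move to one of its vertices. There are at most $|F|/2$ equations, so at most $|F|/2$ coordinates of this vertex differ from $\pm1$.

A prefix meets the corresponding list in whole blocks and at most seven further edges. A phase therefore changes each imbalance by at most $14$. After at most $\lceil\log_2(2m|\Lambda|)\rceil$ phases, $F$ is empty, which gives the required bound. Each phase multiplies the common denominator of $z$ by at most a subdeterminant of a $\{0,\pm1\}$-matrix, so all numbers have polynomial length. ∎

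We now round $x$. Put $S=\lceil\log_2(m|\Lambda|)\rceil$. Round each entry up or down to a multiple of $2^{-S}$, keeping all row sums equal to one and leaving existing multiples unchanged. This changes each prefix sum by at most $m2^{-S}\le1$. It changes the total weight by at most $m|\Lambda|2^{-S}\le1$.

For $s=S,S-1,\dots,1$, suppose that all entries are multiples of $2^{-s}$. Each row sums to one, so it has an even number of entries that are odd multiples of $2^{-s}$. Pair these entries within each row to form edges, and orient the edges using Claim 3. Add $2^{-s}$ to each winning entry and subtract $2^{-s}$ from each losing entry. If this would decrease the total weight, use the reverse orientation, which satisfies the same imbalance bound.

After this step, all entries are nonnegative multiples of $2^{-(s-1)}$, and the row sums are unchanged. The total weight has not decreased. Each prefix sum of a label in $\Lambda$ has changed by at most $(\lambda-1)2^{-s}$.

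At the end, every row has a single entry equal to one. Let $P_\ell$ be the set of courses for which this entry has label $\ell$. The total error on a prefix is at most
$$1+(\lambda-1)\sum_{s\ge1}2^{-s}=\lambda,$$
which proves (a). An entry equal to zero is never changed, so a course with $x_{j\bot}=0$ receives a label in $\Lambda$. This proves (b). Only the initial rounding can decrease the weight, which proves (c). ∎
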